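# Smooth Convex Programs with a Known Slater Point Can Be Solved with Õ(1/ε) Evaluations of the Hybrid Steepest Descent Field

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid steepest descent field is minus the cost gradient at feasible points, and minus the sum of the gradients of the violated constraints elsewhere. We show that this sum is quadratically more informative than the gradient of the most violated constraint. For smooth convex problems with a known strictly feasible point and a bounded solution, a deterministic method finds a feasible ε-optimal point after Õ(1/ε) evaluations of the field. The bound is independent of the dimension and polylogarithmic in the number of constraints. The method sees only the field and whether the queried point is feasible. With the most violated constraint, every deterministic method needs Ω(1/ε²) evaluations in high dimension.

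Our method solves an auxiliary convex program at each step. A momentum law with linear memory and linear work per evaluation attains Õ(ε^(−3/2)). For affine constraints with margin γ, a randomized method finds a strictly feasible point in Õ(1/γ) evaluations, whereas deterministic methods need Θ(1/γ²) in high dimension.

*Key words:* Convex optimization, Hybrid steepest descent, Switching gradient methods, Oracle complexity, Cutting-plane methods.

## 1 Introduction

An optimizer inside a controller should ask little of its model. Gerard, De Schutter and Verhaegen [6] proposed an update law that descends the cost while all constraints hold, and otherwise descends the sum of the violated constraints. A sliding mode replaces the projection, and no multipliers are stored. They studied asymptotic convergence in continuous time, and left faster directions and other discretizations for later work. This raises the question of how fast any discrete-time method driven by their vector field can be.

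Consider bounds that are independent of the dimension and polylogarithmic in the number $m$ of constraints. The literature offers two main approaches:

- **Switching methods** [16], [13] use one gradient per step and need $O(\varepsilon^{-2})$ steps for accuracy $\varepsilon$. It is argued in [20] that smoothness alone does not improve the basic scheme. Bundle methods can exploit piecewise smoothness, but the bounds in [10] grow with the number of pieces.
- **Weighted methods** read all constraint values and then request a combination of gradients with weights of their choice. Smoothing gives $\tilde O(\varepsilon^{-1})$ calls [14]. For affine data, the optimal deterministic count is $\tilde\Theta(\varepsilon^{-2/3})$ [8], [9].

Kornowski and Shamir [9] showed that reading all values but only one gradient per call still requires order $\varepsilon^{-2}$ deterministic calls. The field of [6] reveals no values, does not identify the violated constraints, and offers no choice of weights. To our knowledge, no bound of the above kind better than $O(\varepsilon^{-2})$ was known for it, even with affine data.

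This paper proves that, for smooth data and a known strictly feasible point, $\tilde O(\varepsilon^{-1})$ evaluations suffice. In its dependence on $\varepsilon$, this matches the projected gradient method up to logarithms. The proof has three parts:

- Evaluations along a ray give an exact subgradient of a piecewise linear version of the exponential penalty. The radial use of an interior point is familiar from [17].
- The iterates are averaged with a long memory. We show that the total weight of all penalty terms that *ever* become active is then small. Anchoring to many past iterates also appears in [8]. The new difficulty is that our penalty has kinks in place of curvature.
- The subgradients consequently lie in an unknown ellipsoid of small trace. A regularized version of the method of inscribed ellipsoids [19] exploits this. Related dimension-free or data-adaptive bounds are in [1], [3], [7], [11], [18].

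Section 2 states the problem and Section 3 proves the main result. Section 4 gives a cheaper update law. Section 5 finds a strictly feasible point when the constraints are affine. Section 6 contains the lower bounds.

## 2 Problem formulation

Consider

$$\min_x\ q(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $q,g_i:\mathbb R^n\to\mathbb R$ are convex and differentiable. The Euclidean norm is written $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin.

**Assumption 1** On $B_2$, the gradients of $q$ and of each $g_i$ have norm at most 1 and are $L$-Lipschitz, with $L\ge1$.

**Assumption 2** Problem (1) has a solution $x^*\in B_1$. Its value is $q^*$.

**Assumption 3** For some $\gamma\in(0,1]$, we have $g_i(0)\le-\gamma$ for all $i$.

The unit constants only fix the scale. The field of [6] is

$$f(x)=\begin{cases}-\nabla q(x)&\text{if $x$ is feasible},\\ -\sum_{i:\,g_i(x)\ge0}\nabla g_i(x)&\text{otherwise}.\end{cases}\tag{2}$$

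An *evaluation* at $x$ returns $f(x)$ and tells which case holds. Given $m$, $L$, $\gamma$ and $\varepsilon\in(0,1/2]$, a method must:

- access the problem only through evaluations, which may be made at infeasible points;
- return an exactly feasible $\hat x$ with $q(\hat x)\le q^*+\varepsilon$.

Arithmetic is exact. We put $\ell=\log(2mL/(\gamma\varepsilon))$. The notations $O(\cdot)$ and $\lesssim$ hide absolute constants.

Let $S(x)=0$ at feasible points and $S(x)=-f(x)$ elsewhere. Then $S(x)=\sum_i\chi_i(x)\nabla g_i(x)$, where $\chi_i\in\{0,1\}$ equals 1 if $g_i>0$ and 0 if $g_i<0$. We call any function with this property a *switch* for $g_i$.

## 3 Accelerated hybrid solution

### 3.1 A ladder of penalties

**Definition** Let $K\ge2$ and $J\ge3K$ be integers, and let $\kappa,c_0>0$. A *ladder* is a family of differentiable convex functions $g_{ij}$, for $1\le i\le m$ and $0\le j\le J$, with gradients of norm at most 1 on $B_1$, such that

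$$g_{i,j+1}\ge g_{ij}+\kappa.\tag{3}$$

The pair $(i,j)$ is a *rung* of *weight* $c_j=c_02^{-j/K}$. We write

$$\eta=K\kappa,\qquad P(x)=\sum_{i,j}c_j\max(g_{ij}(x),0).$$

A rung is *near* $x$ if $j>J-3K$ or $g_{i,j+2K}(x)\ge0$.

**Lemma 1** *The rungs near $x$ have total weight at most $8P(x)/\eta+24mKc_J$.*

**Proof** There are $3mK$ rungs with $j>J-3K$, each of weight at most $8c_J$. Every other near rung satisfies $g_{i,j+3K}(x)\ge\eta$ and $c_j=8c_{j+3K}$. ∎

For $\Delta\in[\varepsilon,1]$ and $K\ge2$, define the *radial ladder* by

$$b=\lceil\log_2(48m/\varepsilon)\rceil,\quad J=Kb,\quad\kappa=\frac{\gamma\Delta}{8J},\quad c_0=\frac{48}{K\eta},$$

$$r_j=1-\frac{j\Delta}{8J},\qquad g_{ij}(x)=r_j\,g_i(x/r_j).$$

Since $r_j\ge7/8$, the gradients $\nabla g_{ij}(x)=\nabla g_i(x/r_j)$ have norm at most 1 and are $2L$-Lipschitz on $B_1$. At a feasible $x$, the $J+1$ evaluations at the points $x/r_j$ give the following subgradient of $\Psi=q+P$:

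$$G(x)=\nabla q(x)+\sum_jc_jS(x/r_j).\tag{4}$$

**Lemma 2** *Under Assumptions 1–3, the radial ladder satisfies (3) and $mKc_J\eta\le\Delta$. Moreover, for $x\in B_1$:*

*(a) if $\Psi(x)\le q^*+4$, then $g_i(x)\le-\eta$ for all $i$;*

*(b) $\Psi(x)\ge q^*$;*

*(c) if $x$ is feasible, then $P(r_Jx)=0$ and $\Psi(r_Jx)\le q(x)+\Delta/8$.*

**Proof** The point $x/r_j$ lies between $0$ and $x/r_{j+1}$. Convexity gives $g_{ij}\le g_{i,j+1}+(r_j-r_{j+1})g_i(0)$, which implies (3). Also $mKc_J\eta=48m2^{-b}\le\varepsilon$.

If $g_i(x)>-\eta$, then $g_{i,K+l}(x)>l\kappa$ for $1\le l\le K$. Hence $P(x)>c_0K^2\kappa/8=6$. Since $q\ge q^*-2$ on $B_1$, this proves (a), and (b) follows.

For (c), use $g_{ij}(r_Jx)\le g_{iJ}(r_Jx)=r_Jg_i(x)\le0$ and $|r_Jx-x|\le\Delta/8$. ∎

### 3.2 The update law

We state the law for a general ladder, because Section 5 uses a second one. Let $\Psi=\psi+P$ with $\psi$ convex. Let $G(x)$ be a subgradient of $\psi$ at $x$ plus $\sum c_j\chi_{ij}(x)\nabla g_{ij}(x)$, where $\chi_{ij}$ is a switch for $g_{ij}$.

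Let $X\subseteq B_1$ be compact and convex, with diameter at most $\rho\in[\kappa,2]$. Choose $x_0\in X$, $\theta\ge1$, and $D,\tau$ such that

$$\max\Big\{\Psi(x_0)-\min_X\Psi,\ P(x_0),\ mKc_J\eta\Big\}\le D,\qquad\frac{64}{2^K}\le\tau\le\frac{\kappa}{4\rho}.\tag{5}$$

Put $\mu=D/16$ and $x_t=x_0$ for $t<0$. The memory of the law is

$$\bar x_t=\sum_{k\ge1}\beta_kx_{t-k},\qquad\beta_k=\frac1{k(k+1)}.$$

Start with $t=1$ and an empty list of *cuts* $(G_s,y_s)$, and repeat:

1. Find $y\in X$ and $Q\succ0$ minimizing
$$\frac{\theta}{\rho^2}|y-x_0|^2+\operatorname{tr}Q-n-\log\det Q\tag{6}$$
subject to $G_s^T(y-y_s)+\rho\sqrt{G_s^TQG_s/\theta}\le0$ for every cut.
2. Compute $G(z)$ at the *trial point* $z=(1-\tau)\bar x_t+\tau y$.
3. Stop if there is no $u\in X$ with $G(z')^T(z'-u)\ge2\mu$ for all trial points $z'$ so far.
4. If $G(z)^T(z-y)\ge\mu$, set $x_t=z$ and increase $t$ by one (a *serious step*). Otherwise add the cut $(G(z),y)$ (a *null step*).

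The two kinds of step come from bundle methods. Step 1 is a convex program in $(y,Q^{1/2})$ and uses no evaluations.

If the law does not stop, any point $u$ as in Step 3 satisfies

$$G_s^T(u-y_s)<-\mu\quad\text{for every cut}.\tag{7}$$

Thus every $G_s$ is nonzero and the next program is feasible. Its sublevel sets are compact, so it has a solution.

The stopping test is an accuracy certificate in the sense of [12]. When the law stops, the minimax theorem gives convex weights $\pi_{z'}$ such that $\sum\pi_{z'}G(z')^T(z'-u)\le2\mu$ for all $u\in X$. The law returns $\hat x=\sum\pi_{z'}z'$. By convexity,

$$\Psi(\hat x)\le\min_X\Psi+D/8.\tag{8}$$

Lemmas 3–5 concern the end of any iteration at which the law has not stopped. We write $T$ and $N$ for the numbers of serious and null steps made so far.

### 3.3 Serious steps

Define

$$V(x',x)=\Psi(x')-\Psi(x)-G(x)^T(x'-x)\ge0,\qquad E=\sum_{t=1}^T\sum_{k\ge1}\beta_kV(x_{t-k},x_t).$$

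**Lemma 3** *We have $T\le4^{K-1}$, $T\le32K/\tau$ and $E\le2KD$. For $1\le t\le T+1$, we have $\Psi(\bar x_t)\le\Psi(x_0)$, and every trial point formed from $\bar x_t$ is within $2\tau\rho$ of $x_{t-1}$.*

**Proof** Let $\phi_t=\Psi(x_t)-\min_X\Psi\ge0$. Since $\bar x_t-z=\frac\tau{1-\tau}(z-y)$, each serious step gives

$$\sum_k\beta_k\phi_{t-k}-\phi_t\ge\tau\mu+\sum_k\beta_kV(x_{t-k},x_t).\tag{9}$$

By induction $\phi_t\le\phi_0$, and therefore $\Psi(\bar x_t)\le\Psi(x_0)$.

For $T\ge1$, sum (9) over $t$. On the left, $\phi_0$ has coefficient $\sum_{t\le T}1/t$, and all other coefficients are nonpositive. Thus

$$T\tau D/16+E\le D(1+\log T).$$

Since $1+\log T\le2\sqrt T$, we get $\sqrt T\le32/\tau\le2^{K-1}$. Then $1+\log T\le2K$, which gives the other bounds on $T$ and $E$.

Now put $d_t=x_t-x_{t-1}$ and $e_t=x_t-\bar x_t$. Then $|e_t|\le\tau\rho$ and $e_t=\sum_{j\ge0}d_{t-j}/(j+1)$. The inverse of this convolution has generating function

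$$\frac{s}{-\log(1-s)}=\int_0^1(1-s)^a\,da.$$

For $0<a\le1$, the Taylor coefficients of $(1-s)^a$ have absolute sum 2. Hence $|d_t|\le2\tau\rho$. The same calculation applies when $x_t$ is replaced by any trial point formed from $\bar x_t$. ∎

### 3.4 The weight of the visited rungs

A rung is *visited* if $g_{ij}(z)\ge0$ at some trial point $z$. The next lemma is the central step of the proof. It shows that a constraint cannot climb $K$ rungs without contributing to $E$, however it lingers on the switching surfaces.

**Lemma 4** *The visited rungs have total weight $W\le160K^2D/\kappa$.*

**Proof** By Lemma 1 and (5), the rungs near $x_0$ have weight at most $32D/\eta$.

Define $E_{ij}$ in the same way as $E$, for the function $\max(g_{ij},0)$ and its subgradient $\chi_{ij}\nabla g_{ij}$. By convexity, $E_{ij}\ge0$ and $\sum c_jE_{ij}\le E$.

Take a visited rung $(i,j)$ that is not near $x_0$. Then $j\le J-3K$ and $g_{i,j+2K}(x_0)<0$. Since $2\tau\rho<\kappa$, Lemma 3 and (3) give a time $t^*\le T$ with $g_{i,j+1}(x_{t^*})>0$.

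Call $l\in\{0,\dots,K\}$ *good* if $g_{i,j+1+l}(x_t)>0$ for at least half of the integers $t\in(t^*-4^l,t^*]$. Only times $t\ge1$ can satisfy this inequality. Thus $0$ is good, while $K$ is not, because $T\le4^{K-1}$.

Choose a good $l<K$ such that $l+1$ is not good. Put $\nu=4^l$ and $j'=j+1+l$. Then:

- At least $\nu/2$ times $t\in(t^*-\nu,t^*]$ satisfy $g_{ij'}(x_t)>0$.
- More than $2\nu$ times $t'\in(t^*-4\nu,t^*]$ satisfy $g_{i,j'+1}(x_{t'})\le0$, and hence $g_{ij'}(x_{t'})\le-\kappa$. At least $\nu$ of them have $t'\le t^*-\nu$.

This gives at least $\nu^2/2$ pairs $t'<t$, each with $\beta_{t-t'}\ge1/(16\nu^2)$. For each pair, the linearization error in $E_{ij'}$ equals

$$-g_{ij'}(x_t)-\nabla g_{ij'}(x_t)^T(x_{t'}-x_t)\ge-g_{ij'}(x_{t'})\ge\kappa.$$

Therefore $E_{ij'}\ge\kappa/32$. Since $j<j'\le j+K$,

$$c_j\le2c_{j'}\le64c_{j'}E_{ij'}/\kappa.$$

Each rung $(i,j')$ is charged by at most $K$ values of $j$. Hence $W\le32D/\eta+64KE/\kappa$, and Lemma 3 completes the proof. ∎

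### 3.5 Null steps

**Definition** For a finite set $\mathcal V\subset\mathbb R^n$, let $h(\mathcal V)$ be the infimum of the Frobenius norms of the matrices $A$ such that every $v\in\mathcal V$ equals $Aw$ for some $|w|\le1$.

The quantity $h$ is monotone, positively homogeneous, and unchanged by adjoining $0$. It satisfies

$$h(\mathcal V)^2\le\sum_{v\in\mathcal V}|v|^2,\qquad h(\mathcal V+\mathcal V')\le h(\mathcal V)+h(\mathcal V').\tag{10}$$

For the first inequality, take the vectors as columns. For the second, concatenate $A/\sqrt p$ and $A'/\sqrt{1-p}$ and optimize over $p\in(0,1)$.

If $|v_t-v_{t-1}|\le\kappa$ for all $t$, then

$$h(\{v_0,\dots,v_T\})\le|v_0|+4\kappa T.\tag{11}$$

Indeed, write $v_t=v_0+\sum_{k\ge0}(v_{t_k}-v_{t_{k+1}})$ with $t_k=2^k\lfloor t/2^k\rfloor$. Level $k$ has at most $T/2^k$ nonzero differences, each of norm at most $2^k\kappa$. Apply (10) and $\sum_{2^k\le T}\sqrt{2^kT}\le4T$.

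**Lemma 5** *With $h=h(\{G_1,\dots,G_N\})$,*

$$N\le9\theta+\frac{9\rho^2h^2}{\theta\mu^2}.$$

**Proof** The optimal value of (6) is initially zero. We first show that each cut raises it by at least $1/9$.

Use the variable $w=\sqrt\theta(y-x_0)/\rho$. Let $(w,Q)$ and $(w',Q')$ be the solutions before and after a cut with normal $G_s$. Let $\delta$ be the increase in value, and put $d=w'-w$. Simultaneous diagonalization gives $Q=FF^T$ and $Q'=F\Lambda^2F^T$, where $\Lambda=\operatorname{diag}(\lambda_k)\succ0$.

For $\xi\in\mathbb R^n$, put $a=|F^T\xi|$, $a'=|\Lambda F^T\xi|$ and

$$H(\xi)=\max\Big(a-\frac{d^T\xi}2,\ a'+\frac{d^T\xi}2\Big)=\frac{a+a'}2+\frac{|d^T\xi+a'-a|}2.$$

Both solutions satisfy the old cuts. Hence $((w+w')/2,M)$ satisfies them whenever $\xi^TM\xi\le H(\xi)^2$ for all $\xi$. Two such matrices are

$$M_1=F\Big(\frac{I+\Lambda}2\Big)^2F^T,\qquad M_2=F\Lambda F^T+\frac{dd^T}8.$$

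For $M_1$ this is the triangle inequality. For $M_2$, use $(s+s')^2\ge s^2/2-s'^2$ and Cauchy–Schwarz:

$$H(\xi)^2\ge\frac{(a+a')^2-(a'-a)^2}4+\frac{(d^T\xi)^2}8=aa'+\frac{(d^T\xi)^2}8\ge\xi^TM_2\xi.$$

The old optimal value is at most the value of either candidate. Moreover,

$$\Lambda\preceq\Big(\frac{I+\Lambda}2\Big)^2\preceq\frac{I+\Lambda^2}2,\qquad\Big|\frac{w+w'}2\Big|^2=\frac{|w|^2+|w'|^2}2-\frac{|d|^2}4.$$

It follows that

$$\frac\delta2\ge\sum_k\log\frac{(1+\lambda_k)^2}{4\lambda_k},\qquad\frac\delta2\ge\log\Big(1+\frac{d^T(F\Lambda F^T)^{-1}d}8\Big).$$

If some $\lambda_k<1/2$, the first inequality gives $\delta\ge2\log(9/8)$. Otherwise $F\Lambda F^T\preceq2Q'$. The new cut gives $G_s^Td\le-\sqrt{G_s^TQ'G_s}$, so $d^TQ'^{-1}d\ge1$. The second inequality then gives $\delta\ge2\log(17/16)$. In both cases $\delta>1/9$.

It remains to bound the final value from above. Take $A$ as in the definition of $h$, and set

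$$\omega=\frac{\rho^2}{\theta\mu^2},\qquad Q=(I+\omega AA^T)^{-1}.$$

Since $G_sG_s^T\preceq AA^T$, we have $G_s^TQG_s\le1/\omega$. By (7), the pair $(u,Q)$ satisfies every cut. Its value is at most

$$\theta+\log\det(I+\omega AA^T)\le\theta+\omega\|A\|_F^2.$$

Taking the infimum over $A$ proves the lemma. ∎

### 3.6 Convergence rate

**Theorem 1** *Under Assumptions 1–3, a deterministic method returns a feasible $\hat x$ with $q(\hat x)\le q^*+\varepsilon$ after*

$$O\Big(\frac{L\,\ell^7}{\gamma\varepsilon}\Big)$$

*evaluations of (2). If $q$ is also $\sigma$-strongly convex on $B_1$, with $\sigma>0$ known, then $O\big(L\ell^7/(\gamma\sqrt{\sigma\varepsilon})\big)$ evaluations suffice.*

**Proof** Suppose that a feasible $x\in B_1$ with $q(x)\le q^*+\Delta$ is known. We describe a stage that halves $\Delta$. Run the update law on the radial ladder with

$$\psi=q,\quad X=B_1,\quad\rho=2,\quad x_0=r_Jx,\quad D=2\Delta,$$

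$$K=\lceil C_0\ell\rceil,\qquad\tau=\frac\kappa{4L\rho},\qquad\theta=\frac{C_1K^3L\rho}\kappa,$$

where $C_0,C_1$ are large absolute constants. The lower bound on $\tau$ in (5) follows from $2^K/K\ge4096Lb/(\gamma\varepsilon)$, which holds for large $C_0$. The conditions on $D$ follow from Lemma 2.

By Lemmas 2(a) and 3, $g_i(\bar x_t)\le-\eta$ for all $i$. Each trial point is within $\tau\rho\le\eta$ of its $\bar x_t$, so it is feasible and (4) is available. The output is a convex combination of trial points and is also feasible. By (8) and Lemma 2(c),

$$q(\hat x)\le\Psi(r_Jx^*)+\Delta/4\le q^*+\Delta/2.$$

We now count the steps. Consider a cut formed at a trial point $z$ from $\bar x_t$. Keep its switches, but replace $\nabla q(z)$ and each $\nabla g_{ij}(z)$ by their values at $x_{t-1}$. By Lemma 3, each gradient changes by at most $4L\tau\rho=\kappa$. Only visited rungs occur, so the cut normal changes by at most $(1+W)\kappa$.

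Each gradient also changes by at most $\kappa$ between consecutive points $x_t$. Apply (11) to these sequences, and (10) to their weighted sum and the $N$ remainders:

$$h\le(1+W)\big(1+4\kappa T+\kappa\sqrt N\big).$$

Lemmas 3 and 4 give $\kappa T\lesssim KL$ and $1+W\lesssim K^2\mu/\kappa$. Therefore

$$\frac{\rho h}\mu\lesssim\frac{K^3L\rho}\kappa+K^2\rho\sqrt N.$$

Insert this in Lemma 5. The coefficient of $N$ on the right is an absolute constant times

$$\frac{K^4\rho^2}\theta=\frac{\eta\rho}{C_1L}\le\frac2{C_1}.$$

For large $C_1$ it is at most $1/2$, and so $N\lesssim\theta$. Lemma 3 also gives $T\lesssim\theta$. The stage therefore stops after

$$O(J\theta)=O\Big(\frac{K^3J^2L\rho}{\gamma\Delta}\Big)=O\Big(\frac{L\rho\,\ell^7}{\gamma\Delta}\Big)\tag{12}$$

evaluations. Start with $x=0$ and $\Delta=1$, and run stages while $\Delta>\varepsilon$. Summing (12) proves the first claim.

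Under strong convexity, $|x_0-r_Jx^*|\le\sqrt{2\Delta/\sigma}$. Intersect $X$ with the ball of this radius about $x_0$, and take $\rho=\min(2,2\sqrt{2\Delta/\sigma})$. Assumption 1 implies $\sigma\le1$, so $\rho\ge\kappa$. The argument is unchanged, and summing (12) proves the second claim. ∎

## 4 A low-cost implementation

The program (6) is too heavy for an embedded controller. With more rungs, however, $\Psi$ behaves like a smooth function with an inexact oracle in the sense of [4]. Nesterov's momentum scheme [14] then applies.

**Theorem 2** *Under Assumptions 1–3, a deterministic method returns a feasible $\varepsilon$-optimal point after $O\big(L^{3/4}\ell^{5/2}(\gamma\varepsilon)^{-3/2}\big)$ evaluations of (2). It stores $O(n)$ numbers and performs $O(n)$ operations per evaluation.*

**Proof** We again halve $\Delta$ in stages, starting each from a feasible $x\in B_1$ with $q(x)\le q^*+\Delta$. In the radial ladder, $\eta=\gamma\Delta/(8b)$ does not depend on $K$. Put $\tau=\eta/(40\sqrt L)$ and $K=\lceil22/\sqrt\tau\rceil$. From $x_0=y_0=r_Jx$, iterate

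$$\begin{aligned}z_t&=(1-\tau)x_t+\tau y_t,\\ y_{t+1}&=\Pi\big(y_t-2\tau G(z_t)/\Delta\big),\\ x_{t+1}&=(1-\tau)x_t+\tau y_{t+1},\end{aligned}$$

where $\Pi(y)=y/\max(1,|y|)$. Let $u=r_Jx^*$, and define

$$\phi_t=\Psi(x_t)-q^*,\qquad U_t=\phi_t+\frac\Delta4|y_t-u|^2.$$

We prove by induction that $U_t\le3\Delta$. This holds for $t=0$ by Lemma 2(c).

Suppose that $U_t\le3\Delta$. The points $z_t$ and $x_{t+1}$ are within $2\tau\le\eta$ of $x_t$. By Lemma 2(a), all three points are feasible. In particular, $P(x_t)\le3\Delta$. Only rungs near $x_t$ contribute to $V(x_{t+1},z_t)$, and by Lemma 1 their total weight $W$ is at most $56\Delta/\eta$.

Let $W_i$ be the part of $W$ that belongs to constraint $i$. Its near rungs form an interval of at least $3K$ indices, so each has weight at most $2W_i/K$.

Put $r=|x_{t+1}-z_t|=\tau|y_{t+1}-y_t|$. Replacing $g_{ij}$ by its tangent at $z_t$ costs at most $Lr^2$. The remaining linearization error of $\max(g_{ij},0)$ is at most $r$, and it vanishes if $|g_{ij}(z_t)|>r$. By (3), at most $1+2r/\kappa$ rungs of each constraint have $|g_{ij}(z_t)|\le r$. Using $2r/K\le r^2/\eta+\eta/K^2$, we obtain

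$$\begin{aligned}V(x_{t+1},z_t)&\le(1+W)Lr^2+\frac{2W}K\Big(1+\frac{2r}\kappa\Big)r\\&\le\frac{400L\Delta r^2}{\eta^2}+\frac{56\Delta}{K^2}\le\frac\Delta4|y_{t+1}-y_t|^2+\frac{\tau\Delta}8.\end{aligned}$$

Convexity and the projection inequality give

$$\Psi(x_{t+1})\le(1-\tau)\Psi(x_t)+\tau\Psi(u)+\tau G(z_t)^T(y_{t+1}-u)+V(x_{t+1},z_t),$$

$$\tau G(z_t)^T(y_{t+1}-u)\le\frac\Delta4\big(|y_t-u|^2-|y_{t+1}-u|^2-|y_{t+1}-y_t|^2\big).$$

Since $\Psi(u)\le q^*+\Delta/8$, it follows that

$$U_{t+1}\le U_t-\tau(\phi_t-\Delta/4).\tag{13}$$

Now $\phi_t\ge U_t-\Delta$, so $U_{t+1}\le(1-\tau)U_t+5\tau\Delta/4\le3\Delta$. This completes the induction.

Sum (13) over $t<\lceil12/\tau\rceil$. The average of these $x_t$ is feasible and has cost at most $q^*+\Delta/2$. The stage uses $O(J/\tau)=O(b\tau^{-3/2})$ evaluations, and summing over the stages gives the stated count. Both (4) and the average can be accumulated one term at a time. ∎

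## 5 Entering the feasible set

We now drop Assumptions 1–3 and consider affine constraints. At infeasible points, (2) is then the update direction of the batch perceptron. Gaussian shifts, as in randomized smoothing [5], can replace the known interior point. The evaluations are no longer confined to $B_2$.

**Theorem 3** *Let the $g_i$ be affine with unit gradients $a_i$. Suppose that an unknown $u\in B_1$ satisfies $g_i(u)\le-\gamma$ for all $i$, with $\gamma\in(0,1]$ known. Put $\ell_0=\log(4m/\gamma)$. With probability at least $1/2$, a randomized method finds, within $O(\ell_0^{10}/\gamma)$ evaluations of (2), a point satisfying $g_i\le-\gamma/(C\ell_0^3)$ for all $i$. Here $C$ is an absolute constant.*

**Proof** Draw $p=\lceil7\log(4m)\rceil$ independent standard Gaussian vectors $Z_k$. Put

$$\zeta_i=\max_ka_i^TZ_k,\qquad\Gamma=\sqrt{2\log(4mp)}.$$

A standard normal variable exceeds 1 with probability greater than $1/7$. Thus all $\zeta_i$ lie in $[1,\Gamma]$, except with probability at most $me^{-p/7}+mpe^{-\Gamma^2/2}\le1/2$. Assume that they do.

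For a large absolute constant $C_0$, set

$$K=\lceil C_0\ell_0\rceil,\quad J=K\lceil\log_2(8mK^2)\rceil,\quad\kappa=\frac\gamma{\Gamma J},\quad c_0=1,$$

$$\Psi(x)=\sum_{i,j,k}c_j\max\big(g_i(x+j\kappa Z_k),0\big),\qquad G(x)=\sum_{j,k}c_jS(x+j\kappa Z_k).$$

For each $i$, select one index $k$ attaining $\zeta_i$. The selected terms form the penalty $P$ of the ladder $g_{ij}=g_i+j\kappa\zeta_i$. The other terms form a nonnegative convex function $\psi$. The method does not need to know this splitting.

We have $\Psi(u)=0$ and $\Psi(0)\le mp(J+1)$. Run the update law with

$$X=B_1,\quad\rho=2,\quad\tau=\kappa/8,\quad\theta=pK^2/\kappa,$$

starting from $x_0=0$ and $D=mp(J+1)$. Restart it from its output with $D$ divided by 8, as long as $D\ge\kappa/2$. Condition (5) holds in each run, by (8), the choice of $K$, and $mKc_J\eta\le\kappa/8$.

If $g_i(z+j\kappa Z_k)\ge0$ for some $k$, then $g_{ij}(z)\ge0$. Hence every cut normal is a sum, over visited rungs, of vectors $c_jn_{ij}a_i$ with $0\le n_{ij}\le p$. By (10) and Lemma 4, $h\le pW\lesssim\theta\mu$.

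Lemmas 3 and 5 now give $O(\theta)$ trial points per run. Each costs $p(J+1)$ evaluations, and there are $O(\ell_0)$ runs. Since $p,K\lesssim\ell_0$, $J\lesssim\ell_0^2$ and $\Gamma\lesssim\sqrt{\ell_0}$, the total is $O(\ell_0^{10}/\gamma)$.

The final point satisfies $\Psi<\kappa/2\le c_2\kappa$. Thus $g_{i2}<\kappa$ there, and $g_i<-\kappa$ for all $i$. ∎

## 6 Worst-case examples

The following examples adapt the resisting oracles and chain constructions of [13], [2], [9]. The *most-violated field* is (2) with the sum replaced by $\nabla g_i(x)$, where $i$ is the smallest index maximizing $g_i(x)$.

**Theorem 4** *Let $\gamma\le1/4$ and $\varepsilon\le1/8$, and let $n$ be sufficiently large. For problems with affine data, every deterministic method needs, in the worst case:*

*(a) at least $k=\lfloor(16\gamma\varepsilon)^{-2}\rfloor$ evaluations of the most-violated field to find a feasible $\varepsilon$-optimal point under Assumptions 1–3, with $m=k+1$;*

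*(b) at least $\lfloor k/2\rfloor$ evaluations of (2) for the same task, where $k=\lfloor(32\gamma\varepsilon)^{-2/3}\rfloor$ and $m=k+1$;*

*(c) at least $k=\lfloor1/(5\gamma^2)\rfloor$ evaluations of (2) to find a feasible point under the hypotheses of Theorem 3, with $m=k$.*

**Proof** We may assume that the claimed bound is positive. Fix a unit vector $e$ and let $q(x)=-e^Tx$. The adversary chooses orthonormal vectors $v_1,\dots,v_k\perp e$. Each is fixed when first needed, orthogonally to all queries made so far. Those left at the end are also made orthogonal to the output. This keeps all answers consistent.

(a) Take $g_0=e^Tx-\frac12-2\varepsilon$ and

$$g_i=\tfrac12v_i^Tx+2\gamma e^Tx-\gamma,\qquad1\le i\le k.$$

The point $(\frac12+2\varepsilon)e-8\gamma\varepsilon\sum v_i$ is optimal and lies in $B_1$. At query number $t$, we have $g_t=\dots=g_k$, so the answer needs only $v_1,\dots,v_t$. After fewer than $k$ queries, the output is orthogonal to $v_k$. If it is feasible, it has $e^Tx\le1/2$ and error at least $2\varepsilon$.

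(b) Put $s=1/(4\gamma\sqrt k)$. Take $g_0=e^Tx-\frac12$ and

$$\begin{aligned}g_1&=-\tfrac12v_1^Tx+2\gamma(1+s)e^Tx-\gamma,\\ g_i&=\tfrac12(v_{i-1}-v_i)^Tx+2\gamma e^Tx-\gamma,\qquad2\le i\le k.\end{aligned}$$

Since $k\ge2$, all gradients have norm at most 1. The point $e/2+2\gamma s\sum v_i\in B_1$ is optimal.

Suppose that the unfixed vectors are $v_{i_1},\dots,v_{i_2}$. The constraints with $i_1<i\le i_2$ have equal values at the query, so they enter (2) together or not at all. Their gradients telescope. The answer therefore requires fixing only $v_{i_1}$ and $v_{i_2}$.

After fewer than $k/2$ queries, the output is orthogonal to some $v_j$. If it is feasible, summing the first $j$ constraints gives $e^Tx\le j/(2(j+s))$. Its error is at least

$$\frac s{2(k+s)}\ge\frac14\min(1,s/k)\ge2\varepsilon.$$

(c) Put $s=1/(2\sqrt k)$. Take the constraints

$$v_1^Tx\ge s,\qquad v_i^Tx\ge\tfrac12v_{i-1}^Tx-4^{1-i}s\quad(2\le i\le k),$$

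scaled to have unit gradients. The point $k^{-1/2}\sum v_i$ has margin at least $1/\sqrt{5k}\ge\gamma$. By induction, every feasible point satisfies $v_i^Tx\ge4^{1-i}s>0$ for all $i$.

Query number $t$ is orthogonal to $v_t,\dots,v_k$. It is therefore infeasible, and it strictly satisfies all constraints with $i>t$. The answer needs only $v_1,\dots,v_t$. After fewer than $k$ queries, the output is orthogonal to $v_k$ and is infeasible. ∎

The order in (c) is attained by the perceptron argument [15]. At an infeasible point, the step $x\mapsto x+\gamma f(x)/|f(x)|$ decreases $|x-u|^2$ by at least $\gamma^2$.

## 7 Conclusion

For smooth convex problems with a known Slater point and a bounded solution, the hybrid steepest descent field yields a feasible $\varepsilon$-optimal point in $\tilde O(1/\varepsilon)$ evaluations. Deterministic methods using the most violated constraint need $\Omega(1/\varepsilon^2)$ in high dimension. The summation in (2) thus changes the order of the complexity, and part of the gain is available with linear memory.

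The exact deterministic exponent for (2) is not determined here: Theorems 1 and 4(b) place it between $2/3$ and $1$. It also remains open whether exponent 1 can be reached with linear memory, and how these methods can track a time-varying problem.
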